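\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\us}{\underline{\sigma}}

\begin{document}

\title{\textsc{Marginal Effects for Probit and Tobit with Endogeneity and Non-Classical Measurement Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evdokimov, Kalnina, and Zeleneev (2024) bound the partial effects in IV-Probit and IV-Tobit when a covariate is both structurally endogenous and measured with classical error. We ask whether a perfect fit of the normal reduced form certifies these bounds when the error is only known to be unbiased and nondifferential. The answer depends on the support of the instrument, which plays no role in the classical case. With a discrete instrument the bounds fail. We derive the sharp bounds in closed form, and their width is of first rather than second order in the size of the error. An instrument that covers arbitrarily long intervals forces the error to be classical, and the bounds hold exactly. If it covers an interval of length $2L$, the bounds on Tobit partial effects and Probit response probabilities hold up to $O(1/L)$, and this rate cannot be improved in general. Bounds on average partial effects remain of second order for every instrument.
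\end{abstract}

\section{Introduction}

Researchers who suspect that a covariate in a Probit or Tobit model is endogenous commonly use the instrumental variable (IV) estimators of Smith and Blundell (1986) and Rivers and Vuong (1988). These estimators recover the coefficients whether the endogeneity comes from unobserved heterogeneity or from measurement error. Evdokimov, Kalnina, and Zeleneev (2024), henceforth EKZ, show that the partial effects do depend on the source, and bound them sharply.

EKZ assume that the unobservables are normal and that the measurement error is classical, i.e., independent of everything else. Given the second assumption, the first can be checked in the data: by the theorem of Cram\'er (1936), a normal reduced form implies that its independent components are normal. The burden therefore falls on independence, which is doubtful for variables such as income.

Suppose, then, that the normal IV-Probit or IV-Tobit model fits perfectly. Suppose we only know that the reported covariate is unbiased, and that its distribution depends on nothing but the true value and the controls. Does the perfect fit certify the EKZ bounds? There is a reason to think it might. The instrument moves individuals across true values of the covariate, so an error whose distribution varies with the true value should leave a trace in the residuals.

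We show that the answer depends on which values the instrument takes. Let $\delta$ denote the largest scale of measurement error that the data allow, relative to the smallest scale of the heterogeneity. The EKZ bounds have width of order $\delta^2$ for any relevant instrument. We find three cases.

First, a discrete instrument certifies nothing beyond unbiasedness, however many values it takes. We give the sharp bounds in closed form. They have width of order $\delta$ for the Tobit partial effect, and there is no finite bound on the Probit partial effect.

Second, an instrument that covers arbitrarily long intervals forces the error to be classical and all unobservables to be normal. The assumptions of EKZ then become conclusions.

Third, if the instrument covers an interval of length $2L$, the Tobit partial effect can leave the EKZ bounds by at most a multiple of $(\delta+\delta^3)/L$. An explicit family of models attains the order $\delta/L$. In that family the Probit partial effect has no finite bound for any finite $L$.

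Our measurement assumptions are of the kind used by Hu and Schennach (2008). They, and Evdokimov and Zeleneev (2024) for small errors, use an instrument to correct for non-classical error when the true covariate is exogenous. Here the same instrument must also handle structural endogeneity. EKZ relax normality through finite mixtures, but keep the error independent of the other unobservables. We are not aware of earlier sharp bounds for these models without that independence.

Several tools come from other literatures. The second case is a counterpart of the theorem of Boll (1955) that a more informative location experiment is a convolution factor of a less informative one (see Torgersen, 1991), combined with Cram\'er's theorem. The third case requires a version of both on a bounded interval, where no convolution equation is available. Its complex-analytic step follows Sapogov's work on the stability of Cram\'er's theorem (see Bobkov, Chistyakov, and G\"otze, 2016). The inequality behind the first case is the Hardy--Littlewood bound (Blackwell and Dubins, 1963); the new point is that nondifferential errors attain it in the limit. Our constructions use countable mixtures of product distributions, as do Li and El Gamal (2017), and Gauss--Hermite approximations of the normal distribution, as do Wu and Verd\'u (2010).

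Sections~\ref{sec:model} and~\ref{sec:analysis} present the model and the main results, with Tobit as the leading case. Section~\ref{sec:probit} turns to Probit, and Section~\ref{sec:ape} to average partial effects. Section~\ref{sec:num} gives numerical examples. Proofs are in the Appendix.

\section{The Model}\label{sec:model}

We observe $(Y,X,Z,W)$, where $Z$ is the instrument, $W$ collects the controls, and $X=X^*+\varepsilon$ is a report of the true covariate $X^*$. The structural equations are
\begin{equation}\label{eq:model}
Y=m(\theta_1X^*+\theta_2'W+U^*),\qquad X^*=\pi_1'Z+\pi_2'W+V^*,\qquad (U^*,V^*)\perp(Z,W),
\end{equation}
with $m(s)=\max(s,0)$ for Tobit. The distribution of $(U^*,V^*)$ is unrestricted.

\begin{assumption}\label{as:me}
(i) $X\perp(Z,U^*)\mid(X^*,W)$. (ii) $\E[X\mid X^*,W]=X^*$.
\end{assumption}

The variance and shape of the error may thus vary freely with $X^*$ and $W$. Replacing $X^*$ by $X$ in (\ref{eq:model}) gives the reduced-form errors $U=U^*-\theta_1\varepsilon$ and $V=V^*+\varepsilon$. The next assumption says that the standard model fits.

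\begin{assumption}\label{as:rf}
$(U,V)$ is independent of $(Z,W)$ and is normal with mean zero and nonsingular covariance matrix $\Sigma$.
\end{assumption}

We maintain the usual rank condition, so the standard estimators recover $\theta=(\theta_1,\theta_2')'$, $\pi$, and $\Sigma$. These parameters in turn determine the distribution of $(Y,X)$ given $(Z,W)$. We call a structure \emph{admissible} if it satisfies (\ref{eq:model}) and Assumptions~\ref{as:me}--\ref{as:rf} with the given $(\theta,\pi,\Sigma)$ and the given distribution of $(Z,W)$.

The counterfactuals at a fixed value $h$ of $H^*=(X^*,W')'$ depend on
\[
G(c)=\PP(c+U^*>0).
\]
The partial effects of covariate $j$ on the mean of $Y$ and on the probability that $Y>0$ are
\[
PE_j^{\mathrm{Tob}}(h)=\theta_jG(\theta'h)\qquad\text{and}\qquad PE_j^{\Pr}(h)=\theta_jG'(\theta'h),
\]
whenever the derivatives exist. The identified set $\mathcal G(c)$ collects the values of $G(c)$ over all admissible structures. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

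\section{Analysis of the Model}\label{sec:analysis}

If $\theta_1=0$, then $U^*=U$ and $G$ is identified. We assume $\theta_1>0$, changing the sign of $X$ if necessary. The variable
\[
R=U+\theta_1V=U^*+\theta_1V^*
\]
is free of measurement error. Let $\rho=\mathrm{corr}(R,V)$, and write
\[
V=bR+\sigma\xi,\qquad V^*=bR+\sigma\xi^*,
\]
where $\sigma>0$ and $\xi$ is standard normal and independent of $R$. The second equation defines $\xi^*$. With $A=(1-\theta_1b)R$ and $\tau=\theta_1\sigma$, we have
\begin{equation}\label{eq:basic}
U=A-\tau\xi,\qquad U^*=A-\tau\xi^*,\qquad \E[\xi\mid R,\xi^*]=\xi^*,
\end{equation}
where the last equality follows from Assumption~\ref{as:me}. The variance of $A$ is
\[
\us^2=\frac{(\sigma_U^2+\theta_1\sigma_{UV})^2}{\sigma_U^2+2\theta_1\sigma_{UV}+\theta_1^2\sigma_V^2}=\sigma_U^2-\tau^2.
\]
We assume $\us>0$ and set $\delta=\tau/\us$.

\paragraph{The Classical Bounds}
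Equation (\ref{eq:basic}) implies $\us^2\le\mathrm{Var}(U^*)\le\sigma_U^2$. This is the interval in Proposition~1 of EKZ, so their variance bounds do not need classical errors. Their partial effects also use normality of $U^*$. In their model $\xi^*$ is $N(0,s^2)$ and independent of $R$, and the identified set for $G(c)$ is
\[
\mathcal G_{\mathrm{cl}}(c)=\left\{\Phi\left(\frac{c}{\sqrt{\us^2+s^2\tau^2}}\right):0\le s\le1\right\}\subseteq\mathcal G(c).
\]
Once the error may be non-classical, a normal $U$ need not imply a normal $U^*$. The question is how much larger $\mathcal G(c)$ can be.

\paragraph{Discrete Instruments}
Let $\lambda(z)=\phi(z)/(1-\Phi(z))$ be the inverse Mills ratio, let $\Lambda=\lambda(\xi)$, and define
\begin{equation}\label{eq:bounds}
\underline G(c)=\E\,\Phi\left(\frac{c-\tau\Lambda}{\us}\right),\qquad
\overline G(c)=\E\,\Phi\left(\frac{c+\tau\Lambda}{\us}\right).
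\end{equation}

\begin{proposition}\label{p:discrete}
For any instrument, $\mathcal G(c)\subseteq[\underline G(c),\overline G(c)]$. If $Z$ takes finitely or countably many values, then:

(i) $\mathcal G(c)$ contains the open interval $(\underline G(c),\overline G(c))$.

(ii) Let $0<c'-c<\tau\sqrt{2/\pi}$ and $c_0=(c+c')/2$. Over admissible structures, the infimum of $G(c')-G(c)$ is zero, and its supremum is at least $\overline G(c_0)-\underline G(c_0)$.
\end{proposition}

As $\delta\to0$ with $c/\us$ fixed, the widths of the new and the classical bounds are, respectively,
\[
2\delta\,\E[\Lambda]\,\phi(c/\us)+O(\delta^3)\qquad\text{and}\qquad
\tfrac12\delta^2\,|c/\us|\,\phi(c/\us)+O(\delta^4),
\]
where $\E[\Lambda]\approx0.903$. The structures that approach (\ref{eq:bounds}) have countably many latent types, each with its own reporting distribution. A discrete instrument can fail to bring any two types to the same value of $X^*$, and then Assumption~\ref{as:me}(i) does not link their reports.

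\paragraph{Continuous Instruments}
We say that the instrument has \emph{reach} $L$ if, for almost every $w$, the distribution of $\pi_1'Z/\sigma$ given $W=w$ has an absolutely continuous component with positive density on an interval of length $2L$. The reach is \emph{infinite} if this holds for every $L$.

Let $K_w(x,\cdot)$ be the distribution of $X$ given $X^*=x$ and $W=w$. We call the report \emph{injective} if, for almost every $w$, no nonzero bounded integrable $f$ satisfies $\int f(x)K_w(x,\cdot)\,dx=0$. Hu and Schennach (2008) impose a condition of this form.

\begin{proposition}\label{p:rigid}
Suppose that either (a) the reach is infinite, or (b) the reach is positive, $\rho\ne0$, and the report is injective. Then $(U^*,V^*)$ is normal, and $\varepsilon$ is normal and independent of $(U^*,V^*,Z,W)$. In particular, under (a), $\mathcal G(c)=\mathcal G_{\mathrm{cl}}(c)$.
\end{proposition}

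Most instruments are bounded, and injectivity is a restriction on an unobserved distribution. The next result needs neither (a) nor (b).

\begin{proposition}\label{p:rate}
There is an absolute constant $C$ such that, if the instrument has reach $L\ge1$, then for every admissible structure and every $c$,
\[
\mathrm{dist}\big(G(c),\mathcal G_{\mathrm{cl}}(c)\big)\le\frac{C\,(\delta+\delta^3)}{L\sqrt{1-\rho^2}}.
\]
\end{proposition}

To see why, consider two groups of individuals with similar values of $R$. They share the same reporting distribution at each $X^*$, and they produce the same distribution of residuals as the instrument varies. This forces the characteristic functions of $\xi^*$ in the two groups to nearly agree up to frequencies of order $L$. The groups can differ only on scales of order $1/L$, which changes $U^*$ by about $\tau/L$. Such differences can in fact occur.

\begin{proposition}\label{p:sharp}
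Suppose that $\rho=0$ and that $\pi_1'Z/\sigma$ lies in an interval of length $2L$, where $L\ge1$. Then:

(i) For an absolute constant $C_0>0$, the diameter of $\mathcal G(c)$ is at least
$C_0\,\delta\,\phi(|c|/\us+3\delta)/L$.

(ii) For every $c$, the identified set for $G'(c)$ is $[0,\infty)$.
\end{proposition}

Since $\mathcal G_{\mathrm{cl}}(0)=\{1/2\}$, the two propositions match at $c=0$. When $\rho=0$, $\delta\le1$, and $\pi_1'Z/\sigma$ is uniform on an interval of length $2L$, the largest violation of the classical bounds is of exact order $\delta/L$.

\begin{remark}[On the case $\rho\ne0$]\label{r:rho}
For any $\rho$ and $k>0$, the construction behind Proposition~\ref{p:sharp} can be run with $L+k|\rho|/\sqrt{1-\rho^2}$ in place of $L$. It then yields the same conclusions among structures that satisfy Assumption~\ref{as:me} and reproduce the normal reduced form on the event $\{|R|\le k\sigma_R\}$, which has probability $1-2\Phi(-k)$. We have not determined whether the classical bounds can fail under an exactly normal reduced form when $\rho\ne0$, the reach is positive and finite, and the report is not injective. Proposition~\ref{p:rate} limits the size of any such failure.
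\end{remark}

\paragraph{Estimation}
The bounds (\ref{eq:bounds}) are one-dimensional integrals that depend smoothly on $(\theta,\Sigma)$. They can be estimated from standard IV-Tobit output, with standard errors from the delta method. Our proof of Proposition~\ref{p:rate} gives a large constant, so that result is a statement about rates. When the reach is short, (\ref{eq:bounds}) is the bound to report.

\section{Probit}\label{sec:probit}

For Probit, $m(s)=1\{s>0\}$ and we normalize $\sigma_U=1$. The arguments use only the reduced form, so all four propositions apply, with $G(\theta'h)$ now the counterfactual response probability.

The partial effect $PE_j^{\Pr}$ involves the derivative of $G$ and is more fragile. By Proposition~\ref{p:discrete}(ii), with a discrete instrument an arbitrarily small change in the index can have either a negligible effect or an effect bounded away from zero. By Proposition~\ref{p:sharp}(ii), a bounded continuous instrument may identify nothing about $PE_j^{\Pr}$ except its weak sign, however large $L$ is. Under Assumption~\ref{as:me} it is therefore safer to report response probabilities or average effects.

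\section{Average Partial Effects and Other Counterfactuals}\label{sec:ape}

Let $S=\theta_1(\pi_1'Z+\pi_2'W)+\theta_2'W$, so that $\theta'H^*=S+\theta_1V^*$, and let a tilde denote an independent copy. Averaging over $H^*$ gives
\[
APE_j=\theta_j\,\E\,\psi(U^*+\theta_1\tilde V^*).
\]
Here $\psi(u)=\PP(S+u>0)$ for the effect on the Tobit mean. For the effect on the probability, defined as the derivative of the average response probability, $\psi$ is the derivative of this function. Put $D=A+\theta_1b\tilde R$ and
\[
\chi(r)=\E[\psi''(D)\mid R=r]+\E[\psi''(D)\mid\tilde R=r].
\]

\begin{proposition}\label{p:ape}
Suppose $\psi$ and its first three derivatives are bounded, and let $e=\tau^3\sup|\psi'''|$. Then $\E\,\psi(U^*+\theta_1\tilde V^*)$ lies within $e$ of the interval
\[
\Big[\E\psi(D)+\tfrac{\tau^2}{2}\E\min\{\chi(R),0\},\ \ \E\psi(D)+\tfrac{\tau^2}{2}\E\max\{\chi(R),0\}\Big].
\]
If $Z$ is discrete, its infimum and supremum over admissible structures are within $e$ of the two endpoints.
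\end{proposition}

The leading term in the width is $\tau^2\E|\chi(R)|/2$, compared with $\tau^2|\E\chi(R)|/2$ under classical error. Average effects thus keep bounds of second order for every instrument. The counterfactual Tobit mean is more robust still. By (\ref{eq:basic}) and Jensen's inequality, $\E\,m(c+U^*)$ always lies between $\E\,m(c+A)$ and $\E\,m(c+U)$, which are the classical bounds.

\section{Numerical Illustration}\label{sec:num}

Consider the simulation design of EKZ with $U^*$ and $V^*$ uncorrelated. It has $\theta_1=2$, $\theta'h=1$, $\us^2=0.2$, and $\tau^2=4.8$, and the true $PE_1^{\mathrm{Tob}}$ is $1.68$. The instrument is normal, so by Proposition~\ref{p:rigid} the classical bounds $[1.35,1.97]$ are sharp under Assumption~\ref{as:me} as well. If the instrument is rounded to any finite number of decimals before it enters the first stage, the sharp bounds become $[0.55,2.00]$. The classical bounds are the same in both designs.

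The relative difference is larger when the classical bounds are narrow. For $\delta=0.1$ and $c=\us$, the classical bounds on $G(c)$ are $[0.840,0.841]$. With a discrete instrument the sharp bounds are $[0.818,0.862]$, about 36 times as wide.

\section{Conclusion}

When measurement error may be non-classical, the support of the instrument determines what a well-fitting IV-Probit or IV-Tobit model reveals about partial effects. Infinite reach verifies the classical error model. Finite reach supports its bounds on $G$ up to an error inversely proportional to the reach. A discrete instrument leaves only the wider bounds (\ref{eq:bounds}), which can be computed from the same estimates.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blackwell, D., and L. E. Dubins (1963): ``A Converse to the Dominated Convergence Theorem,'' \emph{Illinois Journal of Mathematics}, 7, 508--514.
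\item Bobkov, S. G., G. P. Chistyakov, and F. G\"otze (2016): ``Regularized Distributions and Entropic Stability of Cramer's Characterization of the Normal Law,'' \emph{Stochastic Processes and their Applications}, 126, 3865--3887.
\item Boll, C. (1955): \emph{Comparison of Experiments in the Infinite Case}, Ph.D. thesis, Stanford University.
\item Cram\'er, H. (1936): ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Mathematische Zeitschrift}, 41, 405--414.
\item Evdokimov, K. S., I. Kalnina, and A. Zeleneev (2024): ``Marginal Effects for Probit and Tobit with Endogeneity,'' arXiv:2306.14862, version of December 2024.
\item Evdokimov, K. S., and A. Zeleneev (2024): ``Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables,'' arXiv:2403.11309.
\item Hu, Y., and S. M. Schennach (2008): ``Instrumental Variable Treatment of Nonclassical Measurement Error Models,'' \emph{Econometrica}, 76, 195--216.
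\item Li, C. T., and A. El Gamal (2017): ``Distributed Simulation of Continuous Random Variables,'' \emph{IEEE Transactions on Information Theory}, 63, 6329--6343.
\item Rivers, D., and Q. H. Vuong (1988): ``Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models,'' \emph{Journal of Econometrics}, 39, 347--366.
\item Smith, R. J., and R. W. Blundell (1986): ``An Exogeneity Test for a Simultaneous Equation Tobit Model with an Application to Labor Supply,'' \emph{Econometrica}, 54, 679--685.
\item Szeg\H{o}, G. (1975): \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society.
\item Torgersen, E. (1991): \emph{Comparison of Statistical Experiments}, Cambridge University Press.
\item Vaaler, J. D. (1985): ``Some Extremal Functions in Fourier Analysis,'' \emph{Bulletin of the American Mathematical Society}, 12, 183--216.
\item Wu, Y., and S. Verd\'u (2010): ``The Impact of Constellation Cardinality on Gaussian Channel Capacity,'' \emph{Proceedings of the 48th Allerton Conference}.
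\end{list}

\appendix
\numberwithin{equation}{section}
\section{Appendix}

Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Proof of Proposition~\ref{p:discrete}}

Call a law of $(R,\xi^*)$ \emph{feasible} if, on some probability space, there is a standard normal $\xi$ independent of $R$ with $\E[\xi\mid R,\xi^*]=\xi^*$. By (\ref{eq:basic}), every admissible structure generates a feasible law.

\begin{lemma}\label{l:dense}
If $Z$ is discrete, every feasible law is a weak limit of laws generated by admissible structures. Any two feasible laws can be approximated by structures whose mixtures are all admissible.
\end{lemma}

\noindent\emph{Proof.} Realize the feasible law and put $V=bR+\sigma\xi$ and $V^*=bR+\sigma\xi^*$, so that $\E[V\mid R,V^*]=V^*$. We construct a countably valued type $J$ such that $R\perp V\mid J$ and $(R,\E[V\mid J])$ is close in law to $(R,V^*)$.

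\emph{Step 1.} Partition the range of $R$ into finitely many short intervals and two tails, and let $T$ be the cell containing $R$. Partition the range of $V^*$ in the same way, and let $J_0$ record both cells. As the mesh tends to zero and the tails recede, $\E[V\mid J_0]=\E[V^*\mid J_0]\to V^*$ in $L^1$.

Let $p(j\mid i,v)=\PP(J_0=j\mid T=i,V=v)$. Given $(R,V)$, draw $J_1$ from $p(\cdot\mid T,V)$. Then $(T,J_1,V)$ and $(T,J_0,V)$ have the same law. Since $T$ determines $R$ in the limit, $(R,\E[V\mid J_1])$ converges in law to $(R,V^*)$.

\emph{Step 2.} Let $f(v\mid r)$ be the normal density of $V$ given $R=r$. Let $f_i(v)$ be its infimum over $r$ in cell $i$, with $f_i=0$ on the tails. Given $(R,V,J_1)$, let an event $B$ occur with probability $f_T(V)/f(V\mid R)$. Then $\PP(B)\to1$.

On $B$, set $J=J_1$. For a type $j$ belonging to cell $i$, the density of $(R,V)$ is proportional to $f_R(r)1\{r\in\text{cell }i\}\cdot f_i(v)p(j\mid i,v)$, which is a product.

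On $B^c$, the sub-density of $(R,V)$ over cell $i$ is $f_R(r)\{f(v\mid r)-f_i(v)\}$. It is continuous and nonnegative, so dyadic approximation from below expresses it as a countable sum of positive multiples of indicators of rectangles. Give each term a new type, and assign these types with probabilities proportional to the terms. Now $R\perp V\mid J$.

Writing $\bar V=\E[V\mid J_1]$, we have
\[
\E\big[1_B\,|\E[V\mid J]-\bar V|\big]=\E\big|\E[(V-\bar V)1_B\mid J_1]\big|=\E\big|\E[(V-\bar V)1_{B^c}\mid J_1]\big|\le\sigma_V\PP(B^c)^{1/2}.
\]
Hence $(R,\E[V\mid J])$ also converges in law to $(R,V^*)$.

\emph{Step 3.} Let $\Gamma$ be the countable set of differences between values of $\pi_1'Z$. Split each type in two by a coin that shows heads with probability $1/2+\eta\,\mathrm{sign}(V-\text{median})$, where the median is taken within the type. This preserves $R\perp V\mid J$. It replaces the mean of the type by two means at distance $2\eta\,\E[\,|V-\text{median}|\mid J]>0$ on either side.

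Going through the types in order, choose each $\eta$ as small as desired and outside a countable set, so that the resulting means $v_j=\E[V\mid J=j]$ satisfy $v_j-v_{j'}\notin\Gamma$ for all $j\ne j'$. This can be done for the types of two structures at once.

\emph{Step 4.} Take $(R,V,J)$ independent of $(Z,W)$, and define a structure by $V^*=v_J$, $U^*=R-\theta_1v_J$, and $X=\pi_1'Z+\pi_2'W+V$. Assumption~\ref{as:rf} holds. By Step 3, $(X^*,W)$ determines $J$. Given $(Z,W,R,J)$, the error $\varepsilon=V-v_J$ has mean zero and a law that depends only on $J$. So Assumption~\ref{as:me} holds. The same argument applies to a mixture of two structures treated together in Step 3.\hfill$\square$

\medskip
We now prove the proposition. Let $x=(c+A)/\tau$, a function of $R$, so that $G(c)=\PP(\xi^*<x)$.

Suppose $x>0$, and let the event $\{\xi^*\ge x\}$ have probability $1-\Phi(z)$ given $R$. By (\ref{eq:basic}), the mean of $\xi$ on this event is at least $x$. It is at most $\lambda(z)$, because the upper tail has the largest mean among events of that probability. Since $\lambda$ increases from $0$ to $\infty$,
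\[
\PP(\xi^*\ge x\mid R)\le\PP(\Lambda\ge x\mid R).
\]
This is trivially true for $x\le0$. Taking expectations gives $G(c)\ge\PP(\tau\Lambda<c+A)=\underline G(c)$. The same argument applied to $-\xi^*$ gives $G(c)\le\overline G(c)$.

For $x>0$, let $z=\lambda^{-1}(x)$ and $\xi^*=\E[\xi\mid R,1\{\xi>z\}]$. Then $\xi^*=x$ with conditional probability $\PP(\Lambda\ge|x|\mid R)$. A symmetric construction works for $x<0$. We call this \emph{pooling at $c$}; on the pooled event, $U^*=-c$.

(i) Pool at $c+\eta$ when $c+\eta+A>0$, and set $\xi^*=0$ otherwise. This feasible law has $\PP(U^*<-c)\ge1-\underline G(c+\eta)$. By Lemma~\ref{l:dense}, the portmanteau theorem, and $\eta\downarrow0$, we get $\inf\mathcal G(c)=\underline G(c)$. Symmetrically, $\sup\mathcal G(c)=\overline G(c)$. Mixtures attain all values in between.

(ii) Pooling at $c_0$ for all $R$ gives $U^*$ an atom at $-c_0$ of mass at least $\PP(\tau\Lambda\ge|c_0+A|)=\overline G(c_0)-\underline G(c_0)$. Alternatively, set $\xi^*=\sqrt{2/\pi}\,\mathrm{sign}(\xi)$ when $A\in[-c',-c]$, and $\xi^*=0$ otherwise. Then $U^*$ avoids $[-c',-c]$. Both claims follow from Lemma~\ref{l:dense} and the portmanteau theorem.\hfill$\square$

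\subsection{Two lemmas for continuous instruments}

Let $\mu_r$ be the law of $\xi^*$ given $R=r$. By (\ref{eq:basic}) and Jensen's inequality, for almost every $r$ it is dominated by $N(0,1)$ in the convex order; we simply say \emph{dominated}. A dominated law $\mu$ has mean zero, variance at most one, and $\int e^{av}\mu(dv)\le e^{a^2/2}$ for real $a$. Each of its tails beyond $u>0$ has mass at most $e^{-u^2/2}$. We write $\hat\mu$ for the characteristic function.

Fix $w$. Subtract $\pi_2'w$ from $X$ and $X^*$, divide both by $\sigma$, and let $K$ denote $K_w$ in these units. Say that $\mu$ \emph{fits $K$ on an interval $I$} if
\begin{equation}\label{eq:fit}
\int K(x+v,\cdot)\,\mu(dv)=N(x,1)\qquad\text{for almost every }x\in I.
\end{equation}
Put $\beta=b/\sigma$. Given $\pi_1'Z/\sigma=q$ and $R=r$, the true covariate is $q+\beta r+\xi^*$ and the report is $q+\beta r+\xi$. So if the instrument has reach $L$, Assumptions~\ref{as:me}--\ref{as:rf} and Fubini's theorem give an interval $I$ of length $2L$ such that
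\begin{equation}\label{eq:key}
\mu_r\text{ fits }K\text{ on }I+\beta r\quad\text{for almost every }r.
\end{equation}

\begin{lemma}\label{l:two}
If dominated laws $\mu$ and $\mu'$ both fit $K$ on an interval of length $2\ell$, then
$|\hat\mu(\omega)-\hat\mu'(\omega)|\le3|\omega|\,e^{(\omega^2-\ell^2)/4}$ for all $\omega$.
\end{lemma}

\noindent\emph{Proof.} Translate the interval to $[-\ell,\ell]$. Let $g(x)=\int e^{i\omega y}K(x,dy)$, so $|g|\le1$, and consider
\[
\iint g(x+v+v')\,\mu(dv)\,\mu'(dv').
\]
Integrate over $v$ first, using (\ref{eq:fit}) when $|x+v'|\le\ell$. For almost every $x\in[-\ell,\ell]$, the double integral differs from $e^{i\omega x-\omega^2/2}\hat\mu'(\omega)$ by at most $2\mu'\{v':|x+v'|>\ell\}\le4e^{-(\ell-|x|)^2/2}$. The same holds with $\mu$ and $\mu'$ exchanged. Letting $x\to0$ gives $|\hat\mu-\hat\mu'|\le8e^{(\omega^2-\ell^2)/2}$.

Both characteristic functions are also within $\omega^2/2$ of one, so $|\hat\mu-\hat\mu'|\le\omega^2$. Take the geometric mean of the two bounds.\hfill$\square$

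\begin{lemma}\label{l:cramer}
If a dominated law $\mu$ with variance $s^2$ fits $K$ on an interval of length $2L$, then
$|\hat\mu(\omega)-e^{-s^2\omega^2/2}|\le C|\omega|^3/L$ for all $\omega$.
\end{lemma}

\noindent\emph{Proof.} The third absolute moment of $\mu$ is at most that of $N(0,1)$. For $L$ below any fixed $L_0$, the claim therefore follows from Taylor's theorem. Let $L\ge L_0$, with $L_0\ge300$ a large absolute constant, and translate the interval to $[-L,L]$.

We first show that the entire function $M(z)=\int e^{zv}\mu(dv)$ has no zeros in the disc $|z|\le T=L/100$. Let $k(x)=\int e^{-y^2/2}K(x,dy)\in[0,1]$. By (\ref{eq:fit}),
\[
\int k(x+v)\,\mu(dv)=g(x):=2^{-1/2}e^{-x^2/4}\qquad\text{for almost every }|x|\le L.
\]
Let $k_1=k\,1_{[-L/2,L/2]}$ and $g_1(x)=\int k_1(x+v)\mu(dv)$. Almost everywhere:
\begin{itemize}
\item for $|x|\le L/4$, we have $0\le g-g_1\le\mu\{|v|>L/4\}\le2e^{-L^2/32}$;
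\item for $L/4<|x|\le L$, we have $0\le g-g_1\le g$;
\item for $|x|>L$, we have $0\le g_1\le\mu\{|v|\ge|x|/2\}\le2e^{-x^2/8}$.
\end{itemize}
Hence $|g-g_1|\le2e^{-u^2/8}$, where $u=\max\{|x|,L/4\}$. Since $T|x|\le u^2/25$, for $|z|\le T$,
\[
\Big|\int e^{zx}(g-g_1)(x)\,dx\Big|\le2\int e^{-u^2/12}dx\le CL\,e^{-L^2/192}.
\]
On the other hand, $\int e^{zx}g(x)dx=\sqrt{2\pi}\,e^{z^2}$ has modulus at least $e^{-L^2/10^4}$. For $L_0$ large, it follows that
\[
M(-z)\int e^{zx}k_1(x)\,dx=\int e^{zx}g_1(x)\,dx\ne0.
\]

Thus $\log M(z)=s^2z^2/2+\sum_{n\ge3}a_nz^n$ is analytic in the disc, with real part at most $T^2/2$. Carath\'eodory's coefficient inequality gives $|a_n|\le T^{2-n}$. For $|\omega|\le T/2$ we obtain $|\log M(i\omega)+s^2\omega^2/2|\le2|\omega|^3/T$. The exponential is $1$-Lipschitz on the left half-plane, so
\[
|\hat\mu(\omega)-e^{-s^2\omega^2/2}|\le2|\omega|^3/T.
\]
For $|\omega|>T/2$ the right side exceeds $2$, and the inequality is trivial.\hfill$\square$

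\subsection{Proof of Proposition~\ref{p:rigid}}

Under (a), let $L\to\infty$ in (\ref{eq:key}). By Lemma~\ref{l:cramer}, almost every $\mu_r$ is normal. For fixed $r$ and $r'$, the overlap of the two intervals grows without bound, so $\mu_r=\mu_{r'}$ by Lemma~\ref{l:two}.

Under (b), take $r$ and $r'$ satisfying (\ref{eq:key}) with $|\beta(r-r')|<2L$. Let $h$ be the uniform density on the overlap of the two intervals, and let $f=h*(\mu_r-\mu_{r'})$. By (\ref{eq:fit}), $\int f(x)K(x,\cdot)dx=0$, so $f=0$. The zeros of $\hat h$ are isolated, hence $\mu_r=\mu_{r'}$. By chaining, almost every $\mu_r$ equals a single law. Since $\beta\ne0$, this law fits $K$ on the whole line, and it is normal by Lemma~\ref{l:cramer}.

In both cases $\xi^*\sim N(0,s^2)$ is independent of $R$, so $(U^*,V^*)$ is normal. It remains to find $K$.

If $s=0$, the true covariate is $q+\beta r$ and the report is $q+\beta r+\xi$. So $K(x,\cdot)=N(x,1)$ at almost every value $x$ of the true covariate.

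If $s>0$, consider the bounded function
\[
x\mapsto\int e^{i\omega y}K(x,dy)-e^{i\omega x-(1-s^2)\omega^2/2}.
\]
Its convolution with $N(0,s^2)$ is real analytic and vanishes on an interval, hence everywhere. The function is therefore zero almost everywhere. Using rational $\omega$, we get $K(x,\cdot)=N(x,1-s^2)$ for almost every $x$, which suffices because $X^*$ has a density given $W$.

In either case $\varepsilon\sim N(0,(1-s^2)\sigma^2)$ given $(X^*,W)$. Assumption~\ref{as:me}(i) then yields the stated independence.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:rate}}

Fix $c$, and index the conditional laws of $\xi^*$ by $x=(c+A)/\tau$ instead of $r$. With $F_x(v)=\mu_x((-\infty,v))$,
\begin{equation}\label{eq:diag}
G(c)=\int F_x(x)\,p(x)\,dx,\qquad p(x)=\delta\,\phi(\delta x-c/\us)\le\delta.
\end{equation}
The shift $\beta r$ is an affine function of $x$ with slope $\kappa=\theta_1b/(1-\theta_1b)$, and $|\kappa|=\delta|\rho|/\sqrt{1-\rho^2}$. Call $x$ \emph{good} if $\mu_x$ is dominated and satisfies (\ref{eq:key}). Almost every $x$ is good. Fix a good $x_0\in[-1,1]$.

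\emph{Step 1: the laws $\mu_x$ nearly agree at low frequencies.} A good $x\in[-L,L]$ can be joined to $x_0$ in at most $1+2|\kappa|$ steps through good points, with the centers of consecutive intervals less than $L$ apart. Consecutive laws then fit $K$ on a common interval of length $L$. With $T=L/4$, Lemma~\ref{l:two} gives
\begin{equation}\label{eq:chain}
|\hat\mu_x(\omega)-\hat\mu_{x_0}(\omega)|\le3(1+2|\kappa|)\,|\omega|\,e^{-3L^2/64},\qquad|\omega|\le T.
\end{equation}

\emph{Step 2: replacing $\mu_x$ by $\mu_{x_0}$.} There are bounded smooth functions $B^-\le1_{(0,\infty)}\le B^+$ such that $B^+-B^-$ is integrable and the derivatives of $B^\pm$ are integrable with Fourier transforms supported in $[-1,1]$. These are rescaled versions of Beurling's functions; see Vaaler (1985). Integration by parts, Fourier inversion, and (\ref{eq:chain}) give
\[
\Big|\int B^\pm(T(x-v))\,(\mu_x-\mu_{x_0})(dv)\Big|\le C\int_{-T}^T\frac{|\hat\mu_x-\hat\mu_{x_0}|}{|\omega|}\,d\omega\le e_L,
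\]
where $e_L=C(1+|\kappa|)Le^{-3L^2/64}$. Bounding the indicators in $F_x(x)$ and $F_{x_0}(x)$ by $B^\pm$, we obtain, for good $|x|\le L$,
\[
|F_x(x)-F_{x_0}(x)|\le\int(B^+-B^-)(T(x-v))\,\mu_{x_0}(dv)+e_L.
\]
The first term on the right integrates over $x$ to at most $C/T$. For $|x|>L$, the tail bound gives $|F_x(x)-F_{x_0}(x)|\le e^{-x^2/2}$. Therefore $\int|F_x(x)-F_{x_0}(x)|dx\le C(1+|\kappa|)/L$. Setting $G_0(c)=\int F_{x_0}(x)p(x)dx$, we have
\[
|G(c)-G_0(c)|\le C\delta(1+|\kappa|)/L.
\]

\emph{Step 3: replacing $\mu_{x_0}$ by a normal law.} Note that $G_0(c)=\PP(\tau\xi_0-A<c)$, where $\xi_0\sim\mu_{x_0}$ is independent of $A$. Let $s^2\le1$ be the variance of $\xi_0$. By the inversion formula and Lemma~\ref{l:cramer},
\[
\Big|G_0(c)-\Phi\Big(\frac{c}{\sqrt{\us^2+s^2\tau^2}}\Big)\Big|\le\frac CL\int\frac{|\tau t|^3}{|t|}\,e^{-\us^2t^2/2}\,dt\le\frac{C\delta^3}{L}.
\]
Adding the two bounds and using $2\delta^2\le\delta+\delta^3$ completes the proof.\hfill$\square$

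\subsection{Proof of Proposition~\ref{p:sharp}}

After a translation, $|\pi_1'Z/\sigma|\le L$. Fix $d\ge2$. We construct one kernel $K$, with $K(x,\cdot)$ of mean $x$, and $d$ finitely supported laws that satisfy (\ref{eq:fit}) for all $|x|\le L$.

\emph{Step 1: a discrete law with a small nonnegative residual.} Let $t=3/4$, let $\phi_t$ be the $N(0,t)$ density, and let $\gamma=N(0,t(1-t))$. Let $\gamma_n$ be the $n$-point Gauss quadrature for $\gamma$. Its atoms are the zeros of the Hermite polynomial $He_n$, multiplied by $\sqrt3/4$. These zeros are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries below $\sqrt n$, so the atoms are at most $\sqrt{3n}/2$ in absolute value.

Put $\nu_n(dv)=\sqrt t\,e^{v^2/2t}\gamma_n(dv)$. With $\gamma$ in place of $\gamma_n$, this formula gives $N(0,1-t)$. Hence
\[
\zeta_n(y):=\phi(y)-\int\phi_t(y-v)\,\nu_n(dv)=\sqrt t\,\phi_t(y)\sum_{k\ge n}\frac{(y/t)^{2k}}{(2k)!}\int v^{2k}\,(\gamma-\gamma_n)(dv).
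\]
Here odd moments vanish by symmetry, and the quadrature is exact below degree $2n$. The remaining moment differences are positive by the quadrature error formula, since the $2n$-th derivative of $v^{2k}$ is nonnegative.

So $\zeta_n$ is a positive combination of the functions $y^{2k}\phi_t(y)$ with $k\ge n$. Under the density proportional to such a function, $|y|/\sqrt t$ has a chi distribution with $2k+1$ degrees of freedom, whose mean is at least $\sqrt{2k}$. The normalized restriction of $\zeta_n$ to $y>0$ therefore has mean at least $\sqrt{3n/2}$. By mixing the two halves of $\zeta_n$, for any $0\le M\le\sqrt{3n/2}$ we can split it into two parts of equal mass with means $M$ and $-M$.

\emph{Step 2: the kernel.} Put $a=\sqrt{3(n+d)}/2$ and $M_j=a+3(j+1)L$ for $j=0,\dots,d-1$. If $n\ge C_dL^2$, where $C_d$ depends only on $d$, then all $M_j\le\sqrt{3n/2}$. Split $\zeta_{n+j}$ into parts $\zeta_j^\pm$ with means $\pm M_j$. Let $\mu^j$ be $\nu_{n+j}$ together with atoms at $\pm M_j$ carrying the masses of $\zeta^\pm_j$. This is a probability measure.

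For $|x\mp M_j|\le L$, let $K(x,\cdot)$ be $\zeta_j^\pm$, normalized and translated by $x\mp M_j$. For all other $x$, let $K(x,\cdot)=N(x,t)$. In each case $K(x,\cdot)$ has mean $x$. The $2d$ special intervals are disjoint from each other and from $[-a-L,a+L]$. Hence, for $|x|\le L$, the measure $\int K(x+v,\cdot)\mu^j(dv)$ has density
\[
y\mapsto(\nu_{n+j}*\phi_t+\zeta_{n+j})(y-x)=\phi(y-x).
\]
In particular, each $\mu^j$ is dominated, and $\mu^j([-2,2])\ge3/4$ by Chebyshev's inequality.

Draw $R$ from its normal law, draw $\xi^*$ from any mixture of the $\mu^j$ with weights depending on $R$, and draw the report from $K$. Since $\beta=0$, this structure is admissible. For general $\beta$, the same construction with the larger $L$ of Remark~\ref{r:rho} covers all $r$ with $|r|\le k\sigma_R$, because $|\beta|\sigma_R=|\rho|/\sqrt{1-\rho^2}$.

\emph{Step 3: part (i).} Take $d=2$ and $n=\lceil CL^2\rceil$ with $C$ large, and let $F^j(v)=\mu^j((-\infty,v))$. In (\ref{eq:diag}) we may choose $\mu_x\in\{\mu^0,\mu^1\}$ separately for each $x$. So the diameter of $\mathcal G(c)$ is at least
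\[
\int|F^0-F^1|\,p\,dx\ge\delta\,\phi(|c|/\us+3\delta)\int_{-3}^3|F^0-F^1|\,dx.
\]
Uniformly on bounded intervals, a constant multiple of $e^{-y^2/4}He_n(y)$ equals $\cos(\sqrt{n+1/2}\,y-n\pi/2)+O(n^{-1/2})$ (Szeg\H{o}, 1975, Theorem 8.22.6). The phases for $n$ and $n+1$ differ by $\pi/2+o(1)$. For large $n$, the atoms of $\mu^0$ and $\mu^1$ in $[-3,3]$ are therefore at least $1/(4\sqrt n)$ apart.

Let $f(v)$ be the distance from $v$ to the union of the support of $\mu^1$ and $\{|v|\ge3\}$. This function is $1$-Lipschitz and vanishes outside $[-3,3]$. Hence
\[
\int_{-3}^3|F^0-F^1|\,dx\ge\int f\,d(\mu^0-\mu^1)\ge\frac34\cdot\frac1{4\sqrt n},
\]
which is of order $1/L$.

\emph{Step 4: part (ii).} Let $\mathcal A$ be the finite set of all atoms of the $\mu^j$. Choose $x\mapsto\mu_x$ to be constant near each point of $\mathcal A$. Since $G(c+\eta)=\int F_x(x+\eta/\tau)p(x)dx$, the derivative at $c$ exists and equals
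\[
G'(c)=\frac1\tau\sum_{v\in\mathcal A}p(v)\,\mu_v(\{v\}).
\]
Consecutive Hermite polynomials have no common zero, so $\mu^0$ and $\mu^1$ have no common atom. Choosing at each $v$ one of them that has no atom there gives $G'(c)=0$.

By the three-term recurrence, $He_{n+k}$ is congruent modulo $He_n$ to $He_{n+1}$ times a polynomial of degree $k-1$. So $He_n$ and $He_{n+k}$ share at most $k-1$ zeros, and at most $d^3$ points are atoms of more than one $\mu^j$.

As $n\to\infty$, the moments of $\gamma_n$ converge to those of $\gamma$. Thus $\gamma_n\to\gamma$ and $\mu^j\to N(0,1-t)$ weakly, and the largest atom of $\mu^j$ tends to zero. For large $n$, each $\mu^j$ therefore puts mass at least $1/2$ on unshared atoms in $[-2,2]$. Choosing $\mu_v=\mu^j$ at those atoms gives
\[
G'(c)\ge\frac{d}{2\tau}\min_{|v|\le2}p(v).
\]
Mixing the two choices gives every intermediate value, and $d$ is arbitrary.\hfill$\square$

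\subsection{Proof of Proposition~\ref{p:ape}}

For any feasible law, $U^*+\theta_1\tilde V^*=D+\tau(\tilde\xi^*-\xi^*)$. Given $(R,\tilde R)$, the variables $\xi^*$ and $\tilde\xi^*$ are independent with mean zero. Let $s^2(r)\in[0,1]$ be the variance of $\mu_r$. Jensen's inequality gives $\E|\tilde\xi^*-\xi^*|^3\le\E|\tilde\xi-\xi|^3=8/\sqrt\pi<6$. By Taylor's theorem,
\[
\Big|\E\,\psi(U^*+\theta_1\tilde V^*)-\E\psi(D)-\frac{\tau^2}{2}\E[\chi(R)s^2(R)]\Big|\le e.
\]
This proves the first claim.

The feasible laws $\xi^*=\xi\,1\{\chi(R)<0\}$ and $\xi^*=\xi\,1\{\chi(R)>0\}$ attain the two extreme values of $\E[\chi(R)s^2(R)]$. Since $\psi$ is bounded and continuous, Lemma~\ref{l:dense} gives the second claim.\hfill$\square$

\end{document}
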